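# Optimal Approximability in Finite-Time Consensus

Claude

*Autonomous unpublished manuscript*

## Abstract

Workers on a network can average their values exactly by applying a finite sequence of matrices that respect the network. The least length of such a sequence is the consensus number. Hendrickx, Jungers, Olshevsky and Vankeerberghen asked whether it can be computed efficiently. We show that, for every fixed $R\ge2$, deciding whether it is at most $R$ is complete for the existential theory of the reals, and hence NP-hard. We then determine how well it can be approximated. If some pseudorandom function has polynomial-size formulas, no efficient algorithm can tell networks that need at most $R$ rounds from networks that need at least $2R-4$. Under this standard assumption, the factor 2 achieved by a breadth-first spanning tree is optimal.

## 1 Introduction

Averaging is the basic communication step of parallel training. Gossip with a fixed matrix generally reaches the average only in the limit. If the matrix may change between rounds, the workers can reach it exactly after finitely many rounds [2, 3].

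**Training through factorization.** Lu and De Sa [1] use this fact to attain the optimal rate of decentralized non-convex training. Their algorithm DeFacto factors the averaging matrix into $R$ matrices supported on the network, and then simulates centralized SGD. Its communication term is proportional to $R$. The factorization comes from a black-box preprocessing step, with the guarantee $D\le R\le 2D$ on a network of diameter $D$.

**The cost of preprocessing.** Every averaging step pays for $R$ rounds, so one would like the shortest factorization. Georgopoulos [2] conjectured that $D$ factors always suffice. Hendrickx et al. [4] refuted this, named the minimum the *consensus number*, and left open whether it can be computed efficiently. This leads to the question we study: *How close to the shortest factorization can an efficient algorithm get?* Our contributions are the following.

- In Section 4.1, we prove that the exact problem is $\exists\mathbb R$-complete, which answers the question of [4]. We also show that a shortest factorization may need irrational weights.
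- In Section 4.2, we prove under a cryptographic assumption that $R$ rounds cannot be distinguished from $2R-4$ rounds in polynomial time.
- In Section 5, we conclude that, under the same assumption, the spanning-tree schedule has the optimal approximation ratio.

## 2 Related Work

**Finite-Time Consensus.** Spanning-tree schedules appear in [2, 3]. The consensus number equals the diameter on trees [2] and on distance-regular graphs [4]. The closest work to ours is [4], which gives a ten-vertex graph of diameter 2 and consensus number 3. Its argument, in which three entries of a rank-one matrix force a fourth, becomes a gadget in our Theorem 1. Other works derive factors from Laplacian eigenvalues [5], learn them numerically [6], or give the workers memory [7]. Table 1 summarizes the computational picture.

**Hardness of Matrix Factorization.** Rank-3 matrix completion is NP-hard [8], and so is finding the best factorization of a given matrix with prescribed supports [9]. Those reductions write the instance into the target matrix. Our target is always the averaging matrix, so the instance has to be carried by the graph alone.

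**Lower Bound Techniques.** Lu and De Sa [1] split a chain between distant groups of workers and track which coordinates stay zero. Earlier convex bounds have the same form [10]. The proof of Theorem 2 loosely resembles this pattern. Its ingredients come from complexity theory: the Karchmer–Wigderson game [11], span programs and their description by low-rank matrices on rectangles [12, 13], and counting zero patterns [14, 15]. Deriving hardness from cryptography follows Kearns and Valiant [16] and Razborov and Rudich [17].

*Table 1: Complexity of the consensus number on arbitrary graphs.*

| | Source | Result | Assumption |
|---|---|---|---|
| Upper bound | [2, 3] | ratio 2 in polynomial time | none |
| Lower bound | Theorem 1 | exact problem is $\exists\mathbb R$-complete | none |
| | Theorem 1 | no ratio below $3/2$ | P $\ne$ NP |
| | Corollary 2 | no ratio $2-\epsilon$, even with an additive constant | Assumption 1 |

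## 3 Setting

### 3.1 Protocol Layer

Let $G$ be a connected undirected graph on $n$ workers, and let $\mathcal N[u]$ be the closed neighborhood of $u$. The **matrix class** $\mathcal W_G$ consists of the real $n\times n$ matrices with $W_{vu}=0$ whenever $v\notin\mathcal N[u]$. The **consensus number** is

$$
\mathrm{cn}(G)=\min\Big\{R:\ W_R\cdots W_1=\tfrac1n\mathbf 1\mathbf 1^\top\ \text{ for some } W_1,\dots,W_R\in\mathcal W_G\Big\}.
$$

The identity belongs to $\mathcal W_G$, so a factorization can always be padded to a greater length.

### 3.2 Topology Layer

**Capacities.** We describe our networks by a graph $G$ on a vertex set $V$ with positive integer capacities $c(w)$. The actual network $G[c]$ replaces each $w$ by a clique of $c(w)$ workers, and joins the cliques of adjacent vertices completely. It is an ordinary graph with $n=\sum_w c(w)$ workers.

A protocol on $G[c]$ is the same as a protocol on $G$ in which $w$ has $c(w)$ *registers*. In each round, every register of $w$ is overwritten by an arbitrary linear function of the registers in $\mathcal N[w]$. Let $x_w$ be the sum of the initial registers of $w$. The goal is to write $\frac1n\sum_w x_w$ into every register. Each entry of a product of $R$ matrices expands as a sum over $R$-step walks in $G$, where a step may stay in place.

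**Hubs and wide vertices.** Some vertices are designated as *hubs* and have prescribed capacities. All others are *wide*, with capacity $|V|+|V|^2$. A path is *clear* if none of its interior vertices is a hub. Wide vertices can *flood* a value: each reserves a register for it and copies it as soon as a neighbor has it. A flooded value advances one edge per round along clear paths.

### 3.3 Complexity Measures

The class $\exists\mathbb R$ consists of the problems that reduce in polynomial time to solvability of polynomial equations over the reals. It contains NP. Approximation ratios are measured against $\mathrm{cn}(G)$. Our lower bounds apply even to algorithms that only estimate this number and output no matrices.

## 4 Lower Bound

### 4.1 Lower Bound for Exact Computation

One round suffices exactly on complete graphs. Every other number of rounds is hard to recognize.

**Theorem 1.** *For every fixed $R\ge2$, deciding whether $\mathrm{cn}(G)\le R$ is $\exists\mathbb R$-complete, even on graphs of diameter $R$.*

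**Consequences.** It is NP-hard to test whether a given graph satisfies the conjecture of [2]. Taking $R=2$ also excludes every approximation ratio below $3/2$ unless P $=$ NP. The reduction preserves the field of the weights, which gives the following.

**Corollary 1.** *For every $R\ge2$, there is a graph with consensus number $R$ on which no factorization of length $R$ has only rational entries.*

### 4.2 Lower Bound for Approximation

Theorem 1 leaves room for an algorithm that is always within one round of optimal. We rule this out under the following assumption. Formulas use binary AND and OR gates, with literals at the leaves.

**Assumption 1.** *There is a keyed family of functions $F:\{0,1\}^\lambda\to\{0,1\}$, each computed by a formula with $\mathrm{poly}(\lambda)$ leaves, that no randomized polynomial-time oracle algorithm distinguishes from a uniformly random function with non-negligible advantage.*

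Naor and Reingold [18] construct such families from the hardness of factoring Blum integers, and also from the decisional Diffie–Hellman assumption.

Our hard network is a chain of stages. Each stage splits a search problem between distant workers, who must find a position where their bit strings differ. The strings come from a truth table. If every table has small formulas, the hubs have enough capacity to carry all traffic along short routes. If the tables are random, we choose a sender and a receiver stage by stage so that every stage contributes zero to their matrix entry. Their traffic then has to go around the end of the chain, which takes almost twice as long.

**Theorem 2.** *Under Assumption 1, for every fixed $R\ge5$, no randomized polynomial-time algorithm distinguishes graphs with $\mathrm{cn}(G)\le R$ from graphs with $\mathrm{cn}(G)\ge 2R-4$ with error at most $1/3$.*

**Dependency on the weights.** The fast protocol in the proof only copies and adds values, and divides by $n$ at the end. The lower bound allows arbitrary real weights. Theorem 2 therefore also holds for nonnegative matrices and for schedules built from partial sums.

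**Limitations.** We do not prove Theorem 2 from P $\ne$ NP. In addition, the networks in both theorems have large degree.

## 5 Spanning Trees: Optimal Ratio in Polynomial Time

The matching upper bound is known [2, 3]. Take a breadth-first tree, which has depth at most $D$. Add the values toward the root for $D$ rounds, and copy the average back for $D$ rounds. Every worker must influence every other, so $\mathrm{cn}(G)\ge D$, and this schedule has ratio at most 2.

**Corollary 2.** *Under Assumption 1, for all constants $\epsilon>0$ and $C\ge0$, no randomized polynomial-time algorithm returns a number between $\mathrm{cn}(G)$ and $(2-\epsilon)\,\mathrm{cn}(G)+C$ with probability at least $2/3$ on every graph.*

This follows from Theorem 2 with any $R\ge5$ such that $\epsilon R>C+4$.

## 6 Conclusion

Computing the consensus number is as hard as solving polynomial equations over the reals. Under a standard cryptographic assumption, no efficient preprocessing improves on the worst-case ratio of a spanning tree. Two questions remain: whether ratios from $3/2$ up to 2 are NP-hard, and what happens on networks of bounded degree.

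# Supplementary Material

## A Technical Proof

### A.1 Proof to Theorem 1

The condition $W_R\cdots W_1=\frac1n\mathbf 1\mathbf 1^\top$ is a polynomial system of polynomial size, so the problem lies in $\exists\mathbb R$.

For hardness we use the following result [19, 20]: *deciding whether a rank-3 matroid, given by its bases, is representable over $\mathbb R$ is $\exists\mathbb R$-complete.* After deleting loops and repeated parallel elements, we may assume that the matroid is simple. We call its elements points and its rank-2 flats lines.

**(Step 1: a partial matrix.)** Form a matrix with a row for each point and a column for each pair $(L,p)$, where $L$ is a line and $p\notin L$. In column $(L,p)$, prescribe 0 in the rows of $L$ and 1 in row $p$. Leave the other entries free.

This matrix has a completion of rank at most 3 if and only if the matroid is representable. Given a representation in $\mathbb R^3$, use for column $(L,p)$ the linear functional that vanishes on $L$ and equals 1 on $p$.

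Conversely, factoring a completion gives vectors $y_p\in\mathbb R^3$ with $y_p\notin\mathrm{span}\{y_q:q\in L\}$ whenever $p\notin L$. In a basis, each point is off the line through the other two, so the three vectors are independent. Any other triple lies on a line. The vectors of that line span a proper subspace, so the triple is dependent.

**(Step 2: the network.)** Create a *sender* for each row and a *receiver* for each column. Add hubs as follows.

1. A hub $h_0$ of capacity 3 is adjacent to all these senders and receivers.
2. For each prescribed zero $(u,v)$, create a new sender $u'$, a new receiver $v'$, and a hub of capacity 1 adjacent to $u,u',v,v'$.
3. Call a sender–receiver pair *constrained* if it is a prescribed entry, or one of the pairs $(u,v')$, $(u',v)$, $(u',v')$ from item 2. Give every other sender–receiver pair a private hub of capacity 1, adjacent to its two members.

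Add adjacent vertices $\alpha$ and $\beta$. Join $\alpha$ to all senders and hubs, and $\beta$ to all receivers and hubs.

Finally, attach to each receiver $v$ a path of $R-2$ new vertices ending at $e(v)$, where $e(v)=v$ if $R=2$. At each depth $1,\dots,R-2$, join the new vertices into a clique. All vertices other than hubs are wide.

Every sender and receiver share a hub, so each sender is at distance exactly $R$ from each $e(v)$. All other pairs are joined by clear paths of length at most $R$, through $\alpha$, $\beta$ or the cliques. Thus $G[c]$ has diameter $R$ and polynomial size.

**(Step 3: from a protocol to a completion.)** Suppose $\mathrm{cn}(G[c])\le R$. An $R$-step walk from a sender $u$ to $e(v)$ must go to a common hub of $u$ and $v$, then to $v$, and then down the path. Consider $n$ times the entry of the product from the first register of $u$ to the first register of $e(v)$. Splitting the product after round 1 gives vectors $a_u(h),b_v(h)\in\mathbb R^{c(h)}$ such that

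$$
\sum_{h\text{ adjacent to }u\text{ and }v}\langle a_u(h),b_v(h)\rangle=1\qquad\text{for all senders }u\text{ and receivers }v. \tag{1}
$$

The pair of a prescribed one shares only $h_0$, so its $h_0$ term is 1.

The pair $(u,v)$ of a prescribed zero shares $h_0$ and its hub $g$ from item 2. The pairs $(u,v')$, $(u',v)$ and $(u',v')$ share only $g$, so their $g$ terms are 1. Since $c(g)=1$, the four $g$ terms form a matrix of rank one, and the $g$ term of $(u,v)$ is also 1. Its $h_0$ term is therefore 0.

Hence $\langle a_u(h_0),b_v(h_0)\rangle$ is a completion of rank at most 3.

**(Step 4: from a completion to a protocol.)** A completion gives a solution of (1). Factor it at $h_0$, use the scalar 1 throughout at the hubs of item 2, and use each private hub to correct the sum for its own pair.

Let $R=2$. In round 1, hub $h$ stores $\sum_u x_ua_u(h)+\sum_v x_vb_v(h)$, summed over adjacent senders and receivers. Meanwhile $\alpha$ and $\beta$ store all values in their closed neighborhoods.

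In round 2, receiver $v$ takes the inner product of each adjacent hub's state with $b_v(h)$ and adds the results. By (1), it obtains the sum of all sender values plus a fixed linear combination of receiver values. Since $\beta$ holds every non-sender value, $v$ can cancel that combination and complete the average in the same round. Senders act symmetrically using $\alpha$. All remaining vertices can read both $\alpha$ and $\beta$.

Now let $R\ge3$. Flood all the values $x_w$. After round $R-1$, vertex $\beta$ holds all of them, which serves the hubs. The only values that wide vertices cannot read in round $R$ are the sender values at the ends $e(v)$, and the end values at the senders. We deliver their sums separately.

- In round 1, hub $h$ stores $\sum_u x_ua_u(h)$. By (1), each receiver obtains the sum of the sender values in round 2. This sum reaches $e(v)$ in round $R$.
- Receiver $v$ holds $x_{e(v)}$ after round $R-2$. In round $R-1\ge2$, hub $h$ stores $\sum_v x_{e(v)}b_v(h)$. By (1), each sender obtains the sum of the end values in round $R$.

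In both cases $\mathrm{cn}(G[c])\le R$. ∎

### A.2 Proof to Corollary 1

There is a simple rank-3 matroid that is representable over $\mathbb R$ but not over $\mathbb Q$ [21]. Its network has diameter $R$, so its consensus number is $R$ by Step 4. A rational factorization of length $R$ would give a rational completion in Step 3, and then a rational representation in Step 1. ∎

### A.3 Proof to Theorem 2

Put $J=R-3$ and $T=2J+1=2R-5$. From $J$ truth tables we build a network of polynomial size. Its consensus number is at most $J+3$ if the tables have small formulas. It exceeds $T$ with high probability if the tables are random.

**(Step 1: one link of the chain.)** A *table* with parameters $(N,m)$ is a collection of functions $f_{ij}:\{0,1\}^m\to\{0,1\}$ for $i,j\in[N]$. A *letter* is an element $(i,z)$ of $\Sigma=[N]\times\{0,1\}^m$, and $i$ is its *class*. Define strings of length $m+1$ by

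$$
X_{ij}(z)=(z,\ f_{ij}(z)),\qquad Y_{ij}(z)=(z,\ 1-f_{ij}(z)).
$$

Note that $X_{ij}(z)\ne Y_{ij}(z')$ for all $z,z'$. A *certificate* is a pair $(t,b)\in[m+1]\times\{0,1\}$. Two classes and a certificate define a *cell*

$$
C(i,j,t,b)=\{(i,z):X_{ij}(z)_t=b\}\times\{(j,z'):Y_{ij}(z')_t=1-b\}\subseteq\Sigma\times\Sigma .
$$

Call the table *$(K,B)$-hard* if every real $\Sigma\times\Sigma$ matrix $Q$ with both of the following properties has a zero entry:

- $\operatorname{rank}Q\le K$;
- $Q=\sum_C Q_C$, where each $Q_C$ is supported in the cell $C$ and has rank at most $B$.

Lemma 1 below shows that random tables are hard for suitable parameters.

Tables with small formulas have a different property. By a *rectangle* we mean a product set. Suppose $f_{ij}$ has a formula with at most $s$ leaves. Then

> (∗) the pairs $((i,z),(j,z'))$ can be partitioned into at most $2s+2$ rectangles, each contained in a cell.

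This is the argument of [11]. The formula $(y\wedge f_{ij}(z))\vee(\neg y\wedge\neg f_{ij}(z))$, with negations pushed to the leaves, has at most $2s+2$ leaves. It is true on every $X=X_{ij}(z)$ and false on every $Y=Y_{ij}(z')$. Descend from the root, taking the first child true on $X$ at an OR gate and the first child false on $Y$ at an AND gate. The descent ends at a literal that is true on $X$ and false on $Y$, which gives a certificate. Each choice depends on only one of the two strings, so the pairs that end at a given leaf form a rectangle.

**(Step 2: the network.)** Stage $k\in\{0,\dots,J-1\}$ has its own table, with parameters $(N_k,m_k)$ and letter set $\Sigma_k$. A *tag of level $k$* consists of a sign $\pm$ and letters $(\sigma_k,\dots,\sigma_{J-1})\in\Sigma_k\times\dots\times\Sigma_{J-1}$. Deleting its first letter gives a tag of level $k+1$.

We build generations of vertices $V_0,\dots,V_J$. Each vertex of $V_k$ has a *record*, which is a list of $2^k$ tags of level $k$. The set $V_0$ has one vertex for each tag of level 0, with that tag as its record. Its positive vertices are *senders* and its negative vertices are *receivers*.

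Stage $k$ has one hub for every choice of the following data:

- a tag $\theta_\mu$ of level $k+1$ and a class $i_\mu\in[N_k]$, for each *position* $\mu\in[2^{k+1}]$;
- a certificate $(t_{\mu\nu},b_{\mu\nu})$, for each positive position $\mu$ and negative position $\nu$.

The sign of a position is the sign of its tag. There are at most $4^k$ such pairs $(\mu,\nu)$.

A tag of level $k$ with first letter $(i,z)$ *fits* a position if $i$ is the class of that position, deleting the letter gives the tag of that position, and the following holds:

- for a positive position $\mu$, bit $t_{\mu\nu}$ of $X_{i_\mu i_\nu}(z)$ is $b_{\mu\nu}$ for every negative $\nu$;
- for a negative position $\nu$, bit $t_{\mu\nu}$ of $Y_{i_\mu i_\nu}(z)$ is $1-b_{\mu\nu}$ for every positive $\mu$.

Join $w\in V_k$ to a hub of stage $k$ if the tags in its record fit, in order, either the first $2^k$ positions or the last $2^k$ positions. The connection is a new path, called a *leg*, of length

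$$
\ell_k=\lceil (J-k)/2\rceil+1\ge2,\qquad\text{so that}\qquad J+2\le k+2\ell_k\le J+3. \tag{2}
$$

The hubs of stage $k$ and the interior vertices of their legs form $V_{k+1}$. A hub and the interior vertices of its legs all have the record $(\theta_\mu)_\mu$.

Finally, add an *apex* adjacent to all of $V_J$, and regard it as generation $J+1$. Every edge changes the generation by at most one. Hubs have capacity

$$
\kappa=1+2(2s+2)^{4^J},
$$

and all other vertices are wide.

For $k<J$, any $w,w'\in V_k$ (possibly equal) are joined to a common hub. To see this, concatenate their records and choose a differing bit for each pair of opposite signs. In particular every vertex other than the apex has a neighbor in the next generation, so the graph is connected.

**(Step 3: the parameters.)** Let $s$ be a large power of two, and let $H_k$ be the number of hubs of stage $k$. Put

$$
K_k=1+T\kappa\sum_{l>k}H_l,\qquad B_k=4^kT\kappa H_k,\qquad r_k=2(m_k+1)B_k+K_k .
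$$

Choose the parameters for $k=J-1,\dots,0$ in this order. All exponents below depend only on $J$.

By induction, $K_k$ and $\prod_{l>k}|\Sigma_l|$ are at most $s^{e}$ for some integer $e$. Set $N_k=s^{e+1}$. Then

$$
H_k\le(2s^{e}N_k)^{2^{k+1}}(2m_k+2)^{4^k}.
$$

Provided $2m_k+2\le s$, this gives $r_k\le s^{e'}$ for an integer $e'$ that does not depend on $m_k$. Set $2^{m_k}=s^{2e'+1}$. The proviso holds for large $s$, and

$$
\Big(\frac{r_k^2}{2^{m_k}}+\frac{K_k}{N_k}\Big)\log_2\big(1+4r_k^2N_k^22^{m_k}\big)=O\Big(\frac{\log s}{s}\Big).
$$

By Lemma 1, uniformly random tables are $(K_k,B_k)$-hard for all $k$ with probability $1-o(1)$. Since $|V_{k+1}|\le H_k(1+\ell_k|V_k|)$, the network $G[c]$ can be built from the tables in time polynomial in $s$.

**(Step 4: small formulas give $\mathrm{cn}\le J+3$.)** Suppose every function in every table has a formula with at most $s$ leaves. Fix the partitions (∗).

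We first partition $V_k\times V_k$ for $k<J$. Given $(w,w')$, concatenate the two records and write down:

- the class of the first letter at each position;
- the tag at each position, with its first letter deleted;
- for each positive $\mu$ and negative $\nu$, the rectangle of (∗) containing their first letters.

Fixing these data imposes a separate condition on each position. The pairs with the same data therefore form a rectangle $S\times S'$. The data determine a hub, which is joined to every vertex of $S$ and of $S'$. Each hub arises from at most $(2s+2)^{4^k}$ rectangles.

Next we partition $V\times V$. For each vertex of $V_k$ with $k<J$, choose as its *parent* its neighbor on one of its stage-$k$ legs. The parent is wide because $\ell_k\ge2$. The parent of a vertex of $V_J$ is the apex. For $S\subseteq V_k$, let $\hat S$ consist of $S$ and all its descendants.

Replace each rectangle $S\times S'$ of stage $k$ by the first two rectangles in the following table. Add the last two, where $Z$ consists of $V_J$ and the apex. Discard empty rectangles.

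| Rectangle | Center | $t_1$ | $t_2$ |
|---|---|---|---|
| $\hat S\times S'$ | the hub of $S\times S'$ | $k+\ell_k$ | $\ell_k$ |
| $S\times(\hat S'\setminus S')$ | the hub of $S\times S'$ | $\ell_k$ | $k+\ell_k$ |
| $V\times Z$ | apex | $J+1$ | $1$ |
| $Z\times(V\setminus Z)$ | apex | $1$ | $J+1$ |

The rectangles from stage $k$ partition the pairs whose larger generation is $k$. So together all these rectangles partition $V\times V$. In each, the center has clear paths of length at most $t_1$ to all vertices of the first factor, and of length at most $t_2$ to all vertices of the second. By (2), $t_1+t_2\le J+3$.

The protocol floods all values $x_u$. In round $t_1$, the center of a rectangle computes the sum of $x_u$ over the first factor, and this sum is then flooded. A hub keeps only its own value and the sums of its own rectangles, which fit in $\kappa$ registers. A wide vertex keeps at most $|V|+|V|^2$ values.

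In round $J+3$, each vertex $v$ can read the sum of every rectangle whose second factor contains $v$. The first factors of these rectangles partition $V$. Hence $v$ can write the average into all its registers.

**(Step 5: short walks preserve tags.)** The following claim holds for arbitrary tables.

*Claim. A walk of at most $T$ steps from a sender $u$ to a receiver $v$ visits a hub. If $k$ is the latest stage of a visited hub, then the walk visits exactly one hub $h$ of stage $k$. Moreover, the tags of $u$ and $v$, shortened to level $k$, each fit a position of $h$.*

The apex is at distance at least $J+1$ from $V_0$, so the walk avoids it. Deleting the apex and all hubs leaves a forest with at most one vertex of $V_0$ in each tree. So the walk visits a hub.

Let $G_k$ be the subgraph induced by $V_0,\dots,V_{k+1}$. Once the apex and the hubs of later stages are deleted, every vertex outside $G_k$ that can still be reached from it lies in a tree hanging from a single vertex. Removing the excursions into these trees, we may assume that the walk lies in $G_k$.

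Within $G_k$, a hub of stage $k$ can be reached only by traversing an entire leg. It is therefore at distance at least $k+\ell_k$ from $V_0$, and at least $2\ell_k$ from any other hub of stage $k$. Visiting two such hubs takes at least $2k+4\ell_k>T$ steps by (2). This proves that $h$ is unique.

A shortest path from $u$ to $h$ in $G_k$ has length at most $T-k-\ell_k$. It ends with a leg from some $w\in V_k$, and it reaches $w$ within $T-k-2\ell_k\le J-1$ steps.

The generation cannot decrease on the way to $w$. Suppose the first decrease is from $l+1$ to $l$. The path entered $V_{l+1}$ along a leg of stage $l$, after at least $l$ earlier steps. Since the path is simple, it must continue through the hub of that leg and return to $V_l$ along another leg. This takes at least $l+2\ell_l\ge J+2$ steps in total, which is too many.

Edges inside a generation preserve the record. Along an edge into the next generation, every tag of the record is retained with its first letter deleted. So the record of $w$ contains the level-$k$ tag of $u$. Since $w$ is joined to $h$, that tag fits a position of $h$. The same argument applies to $v$, which proves the claim.

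**(Step 6: hard tables give $\mathrm{cn}>T$.)** Suppose the table of every stage $k$ is $(K_k,B_k)$-hard, and that a factorization of length $T$ exists. Consider $n$ times the entry of the product from the first register of a sender $u$ to the first register of a receiver $v$. It equals 1. Expand it over walks.

For a hub $h$ of stage $k$, let $P_h(u,v)$ be the contribution of the walks that avoid all hubs of later stages and whose first hub of stage $k$ is $h$. Fix the time of the first visit to $h$. The conditions on the parts of the walk before and after that time are independent, so this portion of $P_h$ factors through the $\kappa$ registers of $h$. Summing over the possible times gives

$$
\operatorname{rank}P_h\le T\kappa. \tag{3}
$$

Let $P^{(k)}$ be the sum of $P_h$ over the hubs of stage $k$. By the claim,

$$
\sum_{k=0}^{J-1}P^{(k)}(u,v)=1\qquad\text{for all senders }u\text{ and receivers }v. \tag{4}
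$$

For a hub $h$ of stage $k$, assign each sender and receiver whose level-$k$ tag fits a position of $h$ to one such position. By the claim, all other rows and columns of $P_h$ vanish. This splits $P_h$ into at most $4^k$ submatrices, indexed by $(\mu,\nu)$, each of rank at most $T\kappa$. In submatrix $(\mu,\nu)$, the stage-$k$ letters of $u$ and $v$ form a pair in the cell $C(i_\mu,i_\nu,t_{\mu\nu},b_{\mu\nu})$. Collecting the submatrices by cell gives

$$
P^{(k)}=\sum_C P^{(k)}_C,\qquad \operatorname{rank}P^{(k)}_C\le B_k, \tag{5}
$$

where $P^{(k)}_C(u,v)=0$ unless the pair of stage-$k$ letters lies in $C$.

We now fix the letters of $u$ and $v$ one stage at a time. Suppose the letters before stage $k$ have been fixed so that $P^{(0)},\dots,P^{(k-1)}$ vanish for all choices of the remaining letters. This is vacuous for $k=0$. Restrict all matrices to these senders and receivers. By (3) and (4), the restricted $P^{(k)}$ has rank at most $K_k$.

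Divide it into blocks $P^{(k)}[\sigma,\sigma']$ according to the stage-$k$ letters. Choose real vectors $\xi,\eta$ such that $\xi^\top P^{(k)}[\sigma,\sigma']\,\eta\ne0$ for every nonzero block. This is possible because a finite product of nonzero real polynomials is nonzero. Define

$$
Q(\sigma,\sigma')=\xi^\top P^{(k)}[\sigma,\sigma']\,\eta .
$$

This operation multiplies by fixed matrices on the left and right, so it does not increase rank. Thus $\operatorname{rank}Q\le K_k$. Applied to (5), it writes $Q$ as a sum of matrices of rank at most $B_k$, one supported in each cell.

By hardness, $Q$ has a zero entry, so the corresponding block of $P^{(k)}$ is zero. Fix the stage-$k$ letters accordingly. After $J$ stages we have a sender and a receiver at which every $P^{(k)}$ vanishes, contradicting (4). Hence $\mathrm{cn}(G[c])\ge T+1=2R-4$.

**(Step 7: the distinguisher.)** Let $s=\mathrm{poly}(\lambda)$ be a power of two that is at least $\lambda$ and bounds the formula size in Assumption 1. For large $\lambda$, a tuple $(k,i,j,z)$ can be written in $O(\log\lambda)$ bits and padded to length $\lambda$. Given an oracle $F$, define the table of stage $k$ by $f_{ij}(z)=F(k,i,j,z)$, and build $G[c]$. This takes polynomial time.

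If $F$ belongs to the keyed family, each $f_{ij}$ is a restriction of $F$ and has a formula with at most $s$ leaves. Step 4 then gives $\mathrm{cn}(G[c])\le R$. If $F$ is uniformly random, Steps 3 and 6 give $\mathrm{cn}(G[c])\ge2R-4$ with probability $1-o(1)$. An algorithm as in Theorem 2 would distinguish the two oracles with advantage at least $1/3-o(1)$, contradicting Assumption 1. ∎

**Lemma 1.** *Let $K,B$ be positive integers and $r=2(m+1)B+K$. Suppose*

$$
\Big(\frac{r^2}{2^m}+\frac KN\Big)\log_2\big(1+4r^2N^22^m\big)\le\frac12 .
$$

*Then a uniformly random table with parameters $(N,m)$ fails to be $(K,B)$-hard with probability at most $2^{-N^22^m/2}$.*

**Proof.** We use the following bound [14, 15]: *$M$ polynomials of degree at most $d$ in $\rho$ variables have at most $(1+Md)^\rho$ zero patterns.* The zero pattern at a point is the set of indices of the polynomials that vanish there.

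Suppose a table is not hard, and let $Q=\sum_CQ_C$ be a witness with no zero entry. We show that the table can be recovered from few real parameters. Write $Q(\sigma,\sigma')=\langle\phi_\sigma,\psi_{\sigma'}\rangle$ with vectors in $\mathbb R^K$.

Fix classes $i,j$. Factor the matrix $Q_C$ of each cell $C(i,j,t,b)$ through $\mathbb R^B$, using zero vectors outside the row and column sets of the cell. Stack these factors over the certificates $(t,b)$. This gives $p_z,q_{z'}\in\mathbb R^{2(m+1)B}$ with

$$
\langle p_z,q_{z'}\rangle=\langle\phi_{(i,z)},\psi_{(j,z')}\rangle\qquad\text{for all }z,z'. \tag{6}
$$

Let $A_{ij}\subseteq\mathbb R^r$ be the span of the vectors $(p_z,\phi_{(i,z)})$. For $y\in\{0,1\}^{m+1}$, let $E(y)\subseteq\mathbb R^r$ be the coordinate subspace formed by the blocks $(t,y_t)$ for $t\in[m+1]$.

By the definition of cells, $(p_z,0)\in E(X_{ij}(z))$. Therefore

$$
(0,\phi_{(i,z)})\in A_{ij}+E(X_{ij}(z)).
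$$

The vector $(q_z,-\psi_{(j,z)})$ is orthogonal to $A_{ij}$ by (6), and to $E(Y_{ij}(z))$ by the definition of cells. Its inner product with $(0,\phi_{(i,z)})$ is $-Q((i,z),(j,z))\ne0$. Therefore

$$
(0,\phi_{(i,z)})\notin A_{ij}+E(Y_{ij}(z)).
$$

The string $(z,1)$ equals $X_{ij}(z)$ if $f_{ij}(z)=1$, and equals $Y_{ij}(z)$ otherwise. Hence

$$
f_{ij}(z)=1\iff(0,\phi_{(i,z)})\in A_{ij}+E((z,1)). \tag{7}
$$

Represent each $A_{ij}$ as the column space of an $r\times r$ matrix. Together with the vectors $\phi_{(i,z)}$, this uses $\rho=N^2r^2+N2^mK$ real parameters.

Each test (7) compares the ranks of two matrices with $r$ rows, whose entries are parameters or constants. The rank of such a real matrix $U$ is determined by which of the $r$ non-leading coefficients of the characteristic polynomial of $UU^\top$ vanish. These coefficients have degree at most $2r$ in the parameters.

So every table that is not hard is determined by a zero pattern of one fixed list of $2rN^22^m$ polynomials. The number of such tables is at most

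$$
\big(1+4r^2N^22^m\big)^{N^2r^2+N2^mK}\le2^{N^22^m/2},
$$

by the hypothesis. There are $2^{N^22^m}$ tables in total, which proves the lemma. ∎
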